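\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathfrak L}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title[Barrier Filters for a Mean-field Control of Traffic]{Reflecting Barrier Filters for a Mean-field Control of Traffic Flow:\\ Hydrodynamic Limit and Gridlock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{traffic flow, mean-field games, control barrier functions, reflected diffusions, hydrodynamic limits}

\begin{document}

\begin{abstract}
A mean-field control of traffic does not prevent collisions, and it has been proposed to correct it vehicle by vehicle with a control barrier function. We determine what such a correction does to a large population. We consider $N$ noisy vehicles on a fixed single-lane ring with a speed limit. Their accelerations follow a bounded Lipschitz feedback, corrected by a second-order barrier filter in its reflecting (infinite-gain) form. The follower makes a fraction $\lambda\ge1/2$ of each correction. Suppose that $N(2\lambda-1)$ has a finite limit and that the initial states approach a smooth, strictly safe profile. We prove that the vehicles converge, on each finite time interval and with a rate, to the unique global strong solution of a compressible viscous fluid system with an explicit pressure. This system replaces the kinetic equation for which the control was designed. If $N(2\lambda-1)\to\infty$, in particular if only followers react, the time-averaged mean speed tends to zero. For controls that regulate the speed to an interior target, and nearly even sharing, the fluid dissipates jams of any size exponentially fast. For linear cruise control we determine exactly when uniform flow at an interior speed is linearly unstable, and show that travelling waves bifurcate at the threshold.
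\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In a kinetic model of traffic, vehicles at the same place have different speeds and pass through one another. On a single lane they cannot. A control computed from such a model must therefore be modified before it is used.

Tirumalai and Baras \cite{TB} pose a robust mean-field game for noisy vehicles on a ring with a speed limit. They construct an adaptive feedback by approximate dynamic programming (ADP), and describe the controlled traffic by a forward Kolmogorov equation in position and speed. For safety, they suggest computing the mean-field control first and then correcting it on each vehicle by a control barrier function (CBF) quadratic program \cite{Ames}. They record this as an open problem. Such a design makes sense only if one knows what the corrections add up to.

\head{Objective:} Identify the macroscopic traffic produced by a mean-field control that is corrected for safety on each vehicle, and decide when this traffic keeps moving and sheds its congestion.

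\medskip
We do this for the reflecting form of the standard second-order barrier filter. The outcome depends on the share $\lambda\in[\frac12,1]$ of each correction that is made by the follower, through the number
\[
\chi_N:=2N(2\lambda-1).
\]
If $\chi_N\to\chi<\infty$ and the initial states approach a smooth, strictly safe profile, the limit has a single speed $v(t,x)$ at each location. Away from the speed bounds, this speed and the density $\rho$ satisfy
\begin{equation}\label{euler}
\begin{gathered}
\rho_t+(\rho v)_x=0,\qquad (\rho v)_t+(\rho v^2+P)_x=\rho\,(b-\chi P),\\
P=\frac{\epsilon\rho}{\kappa(1-\ell\rho)+v_x}.
\end{gathered}
\end{equation}
Here $b$ is the uncorrected acceleration, $\epsilon$ is the noise strength, $\kappa$ is the barrier parameter and $\ell/N$ is the vehicle length. If instead $\chi_N\to\infty$, the traffic stops, whatever the bounded control. This includes the filter in which only the follower brakes.

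\head{Summary of problem.} We keep the vehicles and the scaling of \cite{TB}: the road, the speed limit and the noise strength are fixed as $N\to\infty$. So is $\kappa$. The acceleration $b$ is any bounded Lipschitz feedback, possibly depending on weights that are updated online from the traffic. This covers the ADP feedback of \cite{TB}. The filter acts only when a barrier vanishes, and then by reflection, in the same way as the speed limit. We do not treat filters of finite gain.

\head{Method of proof.} In the variables $z_i=v_i+\kappa(x_i-\ell i/N)$, the barrier constraints say that the $z_i$ are ordered. The vehicles become Brownian particles with asymmetric collisions, each confined between two walls that depend on its own past. We do not know an invariant measure for this system. We use a comparison principle to enclose it, on small space-time windows, between stationary platoons without walls, whose gaps are independent exponential variables. Such a platoon can be built for any smooth increasing profile, and the force needed to hold it in place produces the pressure in \eqref{euler}. Global regularity of the fluid follows from three maximum principles. Gridlock follows by comparing the energy that the filter removes with the pushing that the noise forces it to do.

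\head{Novelty and Contributions.} The barrier that we use is the exponential CBF of \cite{NS}, and dividing a barrier condition between two agents follows \cite{WAE}. Barriers imposed on a density are studied in \cite{NW,ZBS}. They constrain macroscopic quantities, not individual gaps. In \cite{Mik}, a mean-field game plan is combined with a CBF filter on each agent of a finite swarm. To our knowledge, the large-population limit of noisy vehicles under such a filter has not been identified before.

Rigorous limits of car-following models lead to first-order equations \cite{DR,CF} or to the hyperbolic Aw--Rascle system \cite{AKMR}. A hard non-overlap constraint on deterministic first-order particles leads to a density constraint \cite{KMW}. Traffic models with pressure, and with viscosity, have been postulated \cite{Payne,KK} or obtained by formal moment closure \cite{Helbing}. Here a model of this last kind is derived from vehicle dynamics, for large data and arbitrary time horizons, with no closure assumption.

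On the probabilistic side, Brownian particles with asymmetric collisions are studied in \cite{KPS,SS}, and comparison principles for them in \cite{Sar}. Their exponential stationary laws come from \cite{HW}. Large-population limits with symmetric collisions are known for rank-based diffusions \cite{Shk}. The idea of combining monotonicity with local consistency is due to \cite{BS} for numerical schemes, and comparison with equilibria is used in \cite{Rez} for attractive particle systems. The additional features here are the inertia, the moving walls and the asymmetry of order $1/N$.

\head{Summary.} The paper proceeds as follows:
\begin{enumerate}
\item We formulate the filtered vehicles and the limiting fluid (Sections 2 and 3);
\item We show that both are well posed and prove convergence (Theorem \ref{main});
\item We prove gridlock when $\chi_N\to\infty$ (Theorem \ref{grid});
\item We prove robust dissipation of jams for speed-regulating controls and small $\chi$ (Theorem \ref{diss});
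\item We locate the onset of stop-and-go waves for cruise control (Proposition \ref{waves}).
\end{enumerate}

\head{Notation.} The road is $\mathbb T:=\mathbb R/\LL\mathbb Z$ and the speed limit is $s>0$. We fix $\epsilon,\kappa>0$ and $0\le\ell<\LL$, and set
\[
\bar G:=\LL-\ell,\qquad \bar H:=\kappa\bar G,\qquad \bar P:=\epsilon/\bar H.
\]
Subscripts $t,x,m$ denote derivatives, and $y_\pm:=\max(\pm y,0)$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\lambda$, except in Step 1 of Section 4, where $N$ is fixed.

\section{Problem Formulation}

\subsection{Finite-size System}
Take $N\ge3$ vehicles with positions $x_i\in\mathbb R$ and speeds $v_i\in[0,s]$. We extend the indices to $\mathbb Z$ by $x_{i+N}=x_i+\LL$ and $v_{i+N}=v_i$. Vehicle $i$ follows vehicle $i+1$. Before correction, the dynamics are those of \cite{TB}:
\[
dx_i=v_i\,dt,\qquad dv_i=b_i\,dt+\sqrt{2\epsilon}\,dW_i+dl_i^0-dl_i^s .
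\]
Here $W_1,\dots,W_N$ are independent Wiener processes, and $b_i$ is the sum of control and disturbance. By a \emph{regulator} for a condition we mean a continuous non-decreasing function that starts from $0$ and grows only when the condition holds. The terms $l_i^0$ and $l_i^s$ are regulators for $v_i=0$ and $v_i=s$.

\subsection{Mean-field Control}
We take $b_i=b(t,x_i,v_i,A^N)$, where the weights $A^N(t)\in\mathbb R^d$ solve
\begin{equation}\label{weights}
\frac{dA^N}{dt}=\frac1N\sum_{i=1}^N\mathfrak G(x_i,v_i,A^N).
\end{equation}
Throughout the paper we assume:

\medskip\noindent\textbf{(H)} The functions $b:[0,\infty)\times\mathbb T\times[0,s]\times\mathbb R^d\to\mathbb R$ and $\mathfrak G:\mathbb T\times[0,s]\times\mathbb R^d\to\mathbb R^d$ are bounded and Lipschitz.

\begin{remark}
A feedback computed offline corresponds to $\mathfrak G=0$. For the ADP scheme of \cite{TB}, $b$ is smooth and bounded by $u_{max}+w_{max}$. The gradient of the Bellman residual is affine in the traffic distribution, so on the empirical measure the update has the form \eqref{weights}. For a Lipschitz congestion kernel, $\mathfrak G$ is locally Lipschitz with linear growth in $A$. On a finite horizon the weights therefore stay in a fixed ball, and (H) holds after a truncation outside that ball.
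\end{remark}

\section{The Barrier Filter and Its Fluid}

The gap ahead of vehicle $i$ and its barrier function are
\[
g_i:=x_{i+1}-x_i-\ell/N,\qquad h_i:=\dot g_i+\kappa g_i=v_{i+1}-v_i+\kappa g_i .
\]
A state is \emph{safe} if $g_i>0$, $h_i\ge0$ and $0\le v_i\le s$ for all $i$. As long as $h_i\ge0$, we have $g_i(t)\ge e^{-\kappa t}g_i(0)$, and no collision occurs.

The noise enters $h_i$ directly, so a bounded correction cannot in general keep it non-negative. We use reflection. The \emph{filtered system} consists of \eqref{weights} and
\begin{equation}\label{micro}
\begin{gathered}
dx_i=v_i\,dt,\qquad h_i\ge0,\qquad 0\le v_i\le s,\\
dv_i=b_i\,dt+\sqrt{2\epsilon}\,dW_i+dl_i^0-dl_i^s+(1-\lambda)\,dk_{i-1}-\lambda\,dk_i,
\end{gathered}
\end{equation}
where $k_i$ is a regulator for $h_i=0$, and $\lambda=\frac12+\frac{\chi_N}{4N}\in[\frac12,1]$.

For $\lambda=\frac12$ and no noise, these are the optimality conditions of a quadratic program: choose the acceleration vector nearest to $(b_i)$ for which no active constraint decreases. This is the infinite-gain form of the CBF condition $\dot h_i\ge-\gamma h_i$; see \cite{DH} for the relation between the two. For $\lambda=1$, each vehicle brakes just enough to respect the barrier ahead of it.

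Put $z_i:=v_i+\kappa(x_i-\ell i/N)$. Then $h_i=z_{i+1}-z_i$ and $z_{i+N}=z_i+\bar H$, and
\begin{equation}\label{zeq}
dz_i=(\kappa v_i+b_i)\,dt+\sqrt{2\epsilon}\,dW_i+dl_i^0-dl_i^s+(1-\lambda)\,dk_{i-1}-\lambda\,dk_i .
\end{equation}

We describe the limit in terms of the label $m\approx i/N$. The unknowns are a position $X(t,m)$ with $X(t,m+1)=X(t,m)+\LL$, a $1$-periodic speed $V(t,m)$, and weights $A(t)$. Define
\[
G:=X_m-\ell,\qquad H:=V_m+\kappa G,\qquad P:=\epsilon/H .
\]
For $\chi\ge0$, the \emph{fluid system} is
\begin{equation}\label{fluid}
\begin{gathered}
X_t=V,\qquad V_t=b(t,X,V,A)-P_m-\chi P+f,\qquad \dot A=\int_0^1\mathfrak G(X,V,A)\,dm,\\
0\le V\le s,\qquad f\ge0\ \text{on }\{V<s\},\qquad f\le0\ \text{on }\{V>0\}.
\end{gathered}
\end{equation}
The term $f$ is the reaction of the speed bounds. The change of variables $\rho(t,X)=1/X_m$, $v(t,X)=V$ turns \eqref{fluid} into \eqref{euler} where $0<v<s$.

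\section{Theoretical Results}

\begin{definition}
Initial data $(X_0,V_0,A_0)$ are \emph{regular} if $X_0-\LL m$ and $V_0$ are $1$-periodic and of class $C^{1,1}$, $0\le V_0\le s$, and the corresponding $G_0,H_0$ are positive. A \emph{strong solution} is a triplet $(X,V,A)$ with these initial values that satisfies \eqref{fluid} almost everywhere, and such that on each finite time interval $X,V,A$ are Lipschitz, $X_{mm},V_{mm},f$ are bounded, and $G,H$ are bounded below by a positive constant.
\end{definition}

The main result is the following.

\begin{theorem}\label{main}
Assume (H).
\begin{enumerate}
\item[(i)] For every $N\ge3$, $\lambda\in[\frac12,1]$ and safe initial state, the filtered system has a solution for all times. The process $(x,v,A^N)$ is pathwise unique, adapted and always safe.
\item[(ii)] For every $\chi\ge0$ and regular initial data, the fluid system has a unique strong solution on $[0,\infty)$.
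\item[(iii)] For solutions as in (i) and (ii), let
\[
e(t):=\max_i|x_i(t)-X(t,\tfrac iN)|+\max_i|v_i(t)-V(t,\tfrac iN)|+|A^N(t)-A(t)|+|\chi_N-\chi| .
\]
For each $T>0$ there is $C$, independent of $N$, $\lambda$ and the initial state of the vehicles, such that
\[
\mathbb P\Big(\sup_{t\le T}e(t)>C\big(e(0)+N^{-1/15}\big)\Big)\le C\exp(-N^{1/15}/C).
\]
\end{enumerate}
\end{theorem}

In particular, if $e(0)\to0$, the empirical measure of positions and speeds converges to a measure carried by a graph. It is not described by a phase-space density, as it is before the correction.

\begin{proof}
\textbf{Outline of proof.} Step 0 gives the comparison principle and the stationary platoons. Steps 1 and 2 construct the two solutions. Step 3 fits platoons to a smoothed fluid profile. Step 4 uses them to enclose the vehicles for a short time, and Step 5 iterates. Uniqueness for the fluid is deduced last.

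\head{Step 0. Preliminary Results.}

Given a square matrix $M$ and a continuous input $y$ with $y(0)\ge0$, the Skorokhod problem asks for $k$ such that $y+Mk\ge0$ and each $k_j$ is a regulator for $(y+Mk)_j=0$. We use three known facts.

\begin{enumerate}
\item[(S1)] (\cite{BK}) Suppose that each principal submatrix of $M$ maps some positive vector to a positive vector. Then a solution exists, and on every interval the oscillation of $k$ is at most $C(M)$ times that of $y$.
\item[(S2)] (\cite{HR}) Suppose that $I-M$ is non-negative, with zero diagonal and spectral radius less than one. Then $k$ is unique, and is a continuous non-anticipating function of $y$.
\item[(S3)] (\cite{HW}) In the setting of (S2), let $y$ be a Brownian motion with drift $-Mq$, where $q>0$, and non-degenerate covariance $\Sigma$. Suppose that $2\Sigma=M\Sigma_0+\Sigma_0M^\top$, where $\Sigma_0$ is the diagonal part of $\Sigma$. Then the product of the exponential laws with means $\Sigma_{jj}/(2q_j)$ is stationary for $y+Mk$.
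\end{enumerate}

The matrix that governs $n$ consecutive barriers is
\[
(\mathbf Ru)_j:=u_j-\lambda u_{j+1}-(1-\lambda)u_{j-1},\qquad 1\le j\le n,\quad u_0=u_{n+1}=0 .
\]
It satisfies the hypothesis of (S2), so $\mathbf R^{-1}$ has non-negative entries. Since $\lambda\ge\frac12$, a direct computation gives
\begin{equation}\label{super}
(\mathbf Ru)_j\ge1+2j(2\lambda-1)\ge1\qquad\text{for } u_j=(n+1)^2-j^2,\quad 1\le j\le n .
\end{equation}

\begin{lemma}\label{comp}
Let $z_j(t)$ and $\tilde z_j(t)$ be continuous in $t$ and non-decreasing in $j$. The index runs either over a finite interval, or over $\mathbb Z$ with $z_{j+N}-z_j=\tilde z_{j+N}-\tilde z_j=\bar H$. Let $k_j,\tilde k_j$ be regulators for $z_j=z_{j+1}$ and $\tilde z_j=\tilde z_{j+1}$, and put $\Delta_j:=z_j-\tilde z_j$. Suppose that $\Delta_j\le0$ initially for all $j$, and at all times for the end indices, if there are any. For the other indices, suppose that
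\[
d\Delta_j=dr_j+(1-\lambda)\,d(k_{j-1}-\tilde k_{j-1})-\lambda\,d(k_j-\tilde k_j),
\]
where $r_j$ has bounded variation and $dr_j\le0$ on $\{\Delta_j>0\}$. Then $\Delta_j\le0$ for all indices and times.
\end{lemma}

\begin{proof}
The function $D:=\max_j(\Delta_j)_+$ is continuous and has bounded variation. The derivative of such a function does not charge its zero set. Hence $dD=0$ on $\{D=0\}$, and $dD=d\Delta_j$ on $\{D=\Delta_j>0\}$.

Divide $\{D>0\}$ into finitely many Borel sets, on each of which the maximizing indices and the contacts of $z$ and $\tilde z$ do not change. On one such set, take a maximal interval $\{p,\dots,q\}$ of maximizing indices with $z_p=\dots=z_q$. It is finite and contains no end index.

If $z_{p-1}=z_p$, then $\Delta_{p-1}\ge\Delta_p$, which contradicts maximality. If $\tilde z_q=\tilde z_{q+1}$, then $\Delta_{q+1}\ge\Delta_q$. This forces $\Delta_{q+1}=\Delta_q$ and $z_{q+1}=z_q$, again a contradiction. So $dk_{p-1}=d\tilde k_q=0$ on our set.

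Choose weights $\theta_p,\dots,\theta_q\ge0$ with sum one and $\lambda\theta_j=(1-\lambda)\theta_{j+1}$. In the weighted sum the interior regulators cancel, and
\[
dD=\sum_j\theta_j\,d\Delta_j=\sum_j\theta_j\,dr_j-(1-\lambda)\theta_p\,d\tilde k_{p-1}-\lambda\theta_q\,dk_q\le0 .
\]
Thus $D$ does not increase.
\end{proof}

\begin{lemma}\label{platoon}
Fix $K\ge1$, let $\chi_N\le K$, and let $N$ be large. Let $n<N$, and let $\Phi_1,\dots,\Phi_{n+1}$ have increments in $[\frac1{KN},\frac KN]$. Put
\[
q_j:=\frac{2\epsilon}{\Phi_{j+1}-\Phi_j}\quad(1\le j\le n),\qquad q_0=q_{n+1}=0 .
\]
Given independent Wiener processes $W_j$, there is, on an extension of the probability space, an ordered process $\zeta$ with
\[
d\zeta_j=\big(\lambda q_j-(1-\lambda)q_{j-1}\big)dt+\sqrt{2\epsilon}\,dW_j+(1-\lambda)\,d\tilde k_{j-1}-\lambda\,d\tilde k_j,
\]
where $\tilde k_j$ is a regulator for $\zeta_j=\zeta_{j+1}$ and $\tilde k_0=\tilde k_{n+1}=0$, such that
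\[
\mathbb P\Big(\sup_{t\le n/N}\max_j|\zeta_j(t)-\Phi_j|>N^{-7/15}\Big)\le C\exp(-cN^{1/15}).
\]
The constants depend only on $K$ and $\epsilon$.
\end{lemma}

\begin{proof}
The gaps $\zeta_{j+1}-\zeta_j$ must solve the Skorokhod problem with matrix $\mathbf R$ and a Brownian input. The input has drift $-\mathbf Rq$ and covariance $\Sigma=2\epsilon(\mathbf R+\mathbf R^\top)$, whose diagonal part is $4\epsilon I$. So (S2) and (S3) apply. We start the gaps from the stationary law, independently of $W$. At each time they are then independent and exponential, with means $\Phi_{j+1}-\Phi_j$.

Choose positive weights with sum one and $\lambda\theta_j=(1-\lambda)\theta_{j+1}$, and fix the initial position by $\sum\theta_j(\zeta_j(0)-\Phi_j)=0$. Drifts and regulators cancel in the weighted sum, so
\[
\sum_j\theta_j(\zeta_j(t)-\Phi_j)=\sqrt{2\epsilon}\sum_j\theta_jW_j(t).
\]
Since $\chi_N\le K$, we have $\theta_j\le C/n$. The right side therefore has variance at most $C/N$ for $t\le n/N$. Applying Bernstein's inequality to the partial sums of the gaps, we obtain for each such $t$
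\[
\mathbb P\big(\max_j|\zeta_j(t)-\Phi_j|>\tfrac12N^{-7/15}\big)\le CN\exp(-cN^{1/15}).
\]

We use this on a time grid of mesh $N^{-8}$. Outside an event of probability $Ce^{-cN}$, all inputs oscillate by at most $CN^{-3}$ on every grid interval. Let $y_j$ be the increment of $\tilde k_j$ on one interval. If $y_j>0$, we evaluate the $j$-th gap at its last zero in the interval and find $(\mathbf Ry)_j\le CN^{-3}$. If $y_j=0$, this bound is trivial. By \eqref{super}, $y_j\le C/N$. So $\zeta$ moves by at most $C/N$ between grid times, and a union bound finishes the proof.
\end{proof}

\head{Step 1. The Filtered Vehicles.}

Fix a continuous path $W$, and consider the constraints that are active at a safe state. If $v_i=0$, then $h_i>0$. If $v_i=s$, then $h_{i-1}>0$. Hence the push from an active speed bound decreases no active constraint. Since $\sum_{i=1}^Nh_i=\bar H>0$, not all barriers are active. The pushes of any set of active barriers therefore act on these barriers through blocks of the form $\mathbf R$.

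Given any subset of the active constraints, we weight its barriers as in \eqref{super} and give a large weight to its speed bounds. The resulting push strictly increases every constraint in the subset. So the values of the active constraints satisfy a Skorokhod problem to which (S1) applies.

The input of this problem depends on the solution only through time integrals of bounded Lipschitz functions. We delay the integrands by $1/n$, solve step by step, and let $n\to\infty$. The oscillation bound and the Arzel\`a--Ascoli theorem give a solution for a short time, during which the other constraints remain inactive. The same construction works from all nearby safe states. On $[0,T]$ we have $g_i\ge e^{-\kappa T}g_i(0)$, so the gaps and speeds stay in a compact set of safe states. The existence time is thus uniform, and the solution is global.

For uniqueness, take two solutions with the same data and the same $W$. Let $\mathfrak e(t)$ be the maximum-norm distance between their states, and let $\delta(t):=C\int_0^t\mathfrak e$ with $C$ large. Then $\kappa|x_i-x_i'|\le\delta$. So $z_i>z_i'+\delta$ implies $v_i>v_i'$, and hence $v_i>0$ and $v_i'<s$. At such times the speed bounds can only decrease $z_i-z_i'$, and the drifts differ by at most $\dot\delta$. Lemma \ref{comp} gives $z_i\le z_i'+\delta$. By symmetry $\mathfrak e(t)\le C\int_0^t\mathfrak e$, so $\mathfrak e=0$.

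The equations are closed under locally uniform limits. Uniqueness therefore makes $(x,v,A^N)$ a Borel non-anticipating function of $W$. The regulators can be selected measurably, which is all that we need of them. This proves (i).

\head{Step 2. Existence for the Fluid.}

Extend $b$ and $\mathfrak G$ to $v\in\mathbb R$ by projection onto $[0,s]$. We discretize the label with $n$ nodes per period and penalize the speed bounds. Set
\begin{gather*}
G_j:=n(X_{j+1}-X_j)-\ell,\qquad H_j:=n(V_{j+1}-V_j)+\kappa G_j,\qquad P_j:=\epsilon/H_j,\\
F_j:=nP_{j-1}-(n+\chi)P_j,\qquad f_j:=n(V_j)_--n(V_j-s)_+ .
\end{gather*}
With $b_j:=b(t,X_j,V_j,A)$ and the initial data sampled at $j/n$, we solve
\[
\dot X_j=V_j,\qquad \dot V_j=b_j+F_j+f_j,\qquad \dot A=\frac1n\sum_{j=1}^n\mathfrak G(X_j,V_j,A)
\]
for as long as all $H_j$ are positive. Since $\dot G_j=H_j-\kappa G_j$, we have $G_j\ge c$ up to time $T$. We prove three bounds, uniformly in $n$.

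\emph{The acceleration.} Let $U_j:=\dot V_j+\kappa V_j$. Then $\dot H_j=n(U_{j+1}-U_j)$, so
\[
\dot F_j=\epsilon n(n+\chi)\frac{U_{j+1}-U_j}{H_j^2}+\epsilon n^2\,\frac{U_{j-1}-U_j}{H_{j-1}^2}.
\]
This is non-positive at a maximum of $U$ and non-negative at a minimum. Moreover $\dot f_j$ is a non-positive multiple of $\dot V_j=U_j-\kappa V_j$. Let $Q_1:=\max_j\max(|U_j|,\kappa|V_j|)$. From $\dot U_j=\dot b_j+\kappa\dot V_j+\dot F_j+\dot f_j$ we get $\dot Q_1\le C(1+Q_1)$ almost everywhere. The data are regular, so $Q_1(0)\le C$. Hence $|V_j|+|\dot V_j|\le C$.

\emph{The upper bound on $H$.} Let $Q_2:=\max_j\max(H_j,\kappa G_j)$. If $Q_2=\kappa G_j$, then $\dot G_j\le0$. If $Q_2=H_j$, then $P_j$ is minimal, so $F_{j+1}\le F_j$. In that case also $V_{j+1}\ge V_j$, so $f_{j+1}\le f_j$, and
\[
\dot H_j\le n(b_{j+1}-b_j)+\kappa(H_j-\kappa G_j)\le C(1+Q_2).
\]
Hence $H_j+G_j\le C$.

\emph{The reaction and the pressure.} Let $\Gamma(t)$ be the maximum of $n|G_j-G_{j-1}|$ over all $j$ and all times up to $t$. At a maximum of $V$ we have $H_j\le\kappa G_j$ and $H_{j-1}\ge\kappa G_{j-1}$. Therefore
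\[
F_j\le\frac\epsilon\kappa\Big(\frac n{G_{j-1}}-\frac{n+\chi}{G_j}\Big),
\]
and the reverse inequality holds at a minimum. The right side is at most $C(1+\Gamma)$ in absolute value. At a maximum, then, $\dot V_j\le C(1+\Gamma)-n(V_j-s)_+$ whenever $V_j\ge s$, and similarly at a minimum. This gives $|f_j|\le C(1+\Gamma)$ for all $j$. By the first bound, $\|F\|_\infty\le C(1+\Gamma)$ as well.

Averaging the definition of $F_j$ shows that $\frac\chi n\sum_jP_j\le\|F\|_\infty$. It follows that $\sum_j|P_j-P_{j-1}|\le2\|F\|_\infty$. The mean of the $H_j$ is $\bar H$, so $\min_jP_j\le\bar P$. Consequently
\[
P_j+n|P_j-P_{j-1}|\le C(1+\Gamma).
\]
Since $H_j\le C$, we also have $n|H_j-H_{j-1}|\le C(1+\Gamma)$. The equation for $G_j$ now gives $\Gamma(t)\le C+C\int_0^t(1+\Gamma)$. Hence $\Gamma\le C$ and $H_j\ge c$, and the discrete solution exists on $[0,T]$.

Along a subsequence, the linear interpolants of $X_j,V_j$ and the weights converge uniformly. The first differences are uniformly Lipschitz in the label, so the interpolants of $G_j,H_j,P_j$ converge uniformly too. Those of $f_j$ converge weakly-$*$. The sign conditions on $f$ pass to the limit on the open sets $\{V<s\}$ and $\{V>0\}$, and $|f_j|\le C$ gives $0\le V\le s$. A diagonal argument in $T$ yields a strong solution on $[0,\infty)$.

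\head{Step 3. Fitting Platoons to the Fluid.}

Let $(X,V,A)$ be any strong solution. We always have $e(t)\le e(0)+C$ on $[0,T]$. So in proving (iii) we may assume that $e(0)\le1$ and that $N$ is large. Set
\[
\eta:=N^{-1/15},\qquad \tau:=\eta^6,\qquad Z:=V+\kappa(X-\ell m).
\]
Then $Z_m=H$, and with $b$ evaluated along the fluid,
\[
\mathcal N[Z]:=Z_t-\epsilon\frac{Z_{mm}}{Z_m^2}+\frac{\chi\epsilon}{Z_m}=\kappa V+b+f .
\]
Because $Z_t$ and $Z_{mm}$ are bounded, $H$ is Lipschitz in $m$ and $\frac12$-H\"older in $t$.

A superscript $\eta$ will denote the average over $\mathcal Q(t,m):=[t,t+\eta^2]\times[m-\eta,m+\eta]$ against the parabolic rescaling of a fixed smooth probability kernel. We have
\[
|Z^\eta-Z|+|Z^\eta_m-H|\le C\eta,\qquad |Z^\eta_t|+|Z^\eta_{mm}|+\eta|Z^\eta_{mmm}|+\eta^2|Z^\eta_{tt}|\le C .
\]
The functions $H$, $V$ and $b$ vary by $O(\eta)$ on $\mathcal Q(t,m)$. Hence
\begin{equation}\label{moll}
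\mathcal N[Z^\eta]=\kappa V+b+f^\eta+O(\eta).
\end{equation}

For each $t_0\in\tau\mathbb Z\cap[0,T]$, each $i\in\{1,\dots,N\}$ and each sign, apply Lemma \ref{platoon} to the profile
\[
\Phi_j^\pm:=Z^\eta(t_0,\tfrac jN)\pm\eta\Big(\frac{j-i}N\Big)^2,\qquad |j-i|\le\lceil N\eta^2\rceil .
\]
We drive the platoon by the increments after $t_0$ of the vehicles' own Wiener processes, and call it $\zeta^\pm(t)$. There are polynomially many platoons, and $N^{-7/15}=\eta^7$. So outside an event of probability $C\exp(-cN^{1/15})$, all of them satisfy
\begin{equation}\label{good}
|\zeta_j^\pm(t)-\Phi^\pm_j|\le\eta^7\qquad\text{for }t_0\le t\le t_0+\tau .
\end{equation}
The rest of the argument is pathwise, on the event \eqref{good}.

At an interior index, the drift of $\zeta_j^\pm$ is
\[
\beta_j:=\tfrac12(q_j-q_{j-1})+\frac{\chi_N}{4N}(q_j+q_{j-1}).
\]
The second derivative of the profile differs from $Z^\eta_{mm}(t_0,\frac iN)$ by $O(\eta)$ throughout the window. By Taylor's formula, the two terms of $\beta_j$ equal $-\epsilon Z^\eta_{mm}/(Z^\eta_m)^2$ and $\chi_N\epsilon/Z^\eta_m$ at $(t_0,\frac iN)$, up to $O(\eta)$. With \eqref{moll}, this gives
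\begin{equation}\label{drift}
\beta_j=\big(\kappa V+b+f^\eta-Z_t^\eta\big)(t_0,\tfrac iN)+O(\eta+|\chi_N-\chi|).
\end{equation}

\head{Step 4. One Time Step.}

Define
\[
E(t):=\max_j\big(z_j(t)-Z^\eta(t,\tfrac jN)\big),\qquad e_x(t):=\max_j|x_j(t)-X(t,\tfrac jN)| .
\]
Fix $t_0$ and $i$. For large constants $C_1,C_2$, let $\delta:=\max\{E(t_0),\,\kappa e_x(t_0)+C_1\eta\}$ and
\[
\tilde z_j(t):=\zeta_j^+(t)+(t-t_0)Z^\eta_t(t_0,\tfrac iN)+\delta+\eta^7+C_2\int_{t_0}^t(e+\eta).
\]
Let $t_1$ be the smaller of $t_0+\tau$ and the first time after $t_0$ at which $E=\delta+\eta^5/2$. We check the hypotheses of Lemma \ref{comp} on the window and on $[t_0,t_1]$.

At time $t_0$ we have $z_j\le\Phi_j^++\delta\le\tilde z_j$. At the two end indices, the quadratic term of $\Phi^+$ is at least $\eta^5$. There
\[
z_j(t)-\tilde z_j(t)\le\eta^5/2-\eta^5+C\tau<0 .
\]

Now suppose that $z_j(t)>\tilde z_j(t)$ at an interior index. By \eqref{good} and the choice of $\delta$,
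\[
z_j(t)>Z(t_0,\tfrac jN)+\kappa e_x(t_0)+(C_1-C)\eta .
\]
Positions move by at most $s\tau$ during the step, so $v_j(t)>V(t_0,\frac jN)+(C_1-C)\eta$. For $C_1$ large it follows that
\[
s\ge v_j(t)>\max_{\mathcal Q(t_0,i/N)}V\ge0 .
\]
This has two consequences. The regulator $l_j^0$ is inactive. Also $V<s$ on $\mathcal Q(t_0,\frac iN)$, so that $f^\eta(t_0,\frac iN)\ge0$.

The Wiener processes cancel in $z_j-\tilde z_j$. The drift $\kappa v_j+b_j$ differs from $(\kappa V+b)(t_0,\frac iN)$ by at most $C(e(t)+\eta)$. By \eqref{zeq} and \eqref{drift}, on $\{z_j>\tilde z_j\}$ the remainder in Lemma \ref{comp} satisfies
\[
dr_j\le\big[(C-C_2)(e+\eta)-f^\eta(t_0,\tfrac iN)\big]dt-dl_j^s\le0
\]
for $C_2$ large. So $z_j\le\tilde z_j$ on $[t_0,t_1]$.

We use this at the centre $j=i$, where the quadratic term vanishes. The error in the Taylor expansion of $Z^\eta$ in time is $O(\tau^2/\eta^2)=O(\eta^{10})$. As $i$ is arbitrary,
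\begin{equation}\label{step}
E(t)\le\max\{E(t_0),\,\kappa e_x(t_0)+C_1\eta\}+C\eta^7+C_2\int_{t_0}^t(e+\eta).
\end{equation}
The right side is at most $\delta+C\eta^6<\delta+\eta^5/2$. Hence $t_1=t_0+\tau$, and \eqref{step} holds on the whole step.

The same estimate holds for $\max_j(Z^\eta(t,\frac jN)-z_j)$. To see this, use $\zeta^-$, reverse the signs of the last three terms of $\tilde z_j$, and exchange the two families in Lemma \ref{comp}. A violation then gives $v_j<\min_{\mathcal Q}V$, so $l_j^s$ is inactive and $f^\eta\le0$.

\head{Step 5. Iteration.}

There are $O(\eta^{-6})$ steps, so the terms $C\eta^7$ add up to $O(\eta)$. Furthermore,
\[
e_x(t)+|A^N(t)-A(t)|\le e(0)+C\int_0^t(e+1/N).
\]
Induction on the steps in \eqref{step} and in its counterpart gives
\[
\max_j|z_j(t)-Z(t,\tfrac jN)|\le C\Big(e(0)+\eta+\int_0^te\Big).
\]
The error in the speeds is at most this quantity plus $\kappa e_x(t)$. So $e(t)$ obeys the same bound, and Gr\"onwall's inequality proves (iii).

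\head{Step 6. Uniqueness.}

Take $\chi_N=\chi$, $A^N(0)=A_0$, $x_i(0)=X_0(i/N)$ and $v_i(0)=V_0(i/N)$. This state is safe and $e(0)=0$. By (iii), every strong solution with these data is the limit in probability of the same sequence of processes. This completes (ii) and the proof of Theorem \ref{main}.
\end{proof}

We turn to larger asymmetry. The next result needs no regularity of the initial state.

\begin{theorem}\label{grid}
Assume (H) and $\lambda>\frac12$. There is $C$, depending only on $\epsilon,\kappa,\LL,s$ and $\sup|b|$, such that for every safe initial state and every $T>0$,
\[
\mathbb E\int_0^T\frac1N\sum_{i=1}^Nv_i(t)^2\,dt\le\frac{C(1+T)}{\sqrt{\chi_N}} .
\]
For the filter in which only followers react, the right side is $O((1+T)N^{-1/2})$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Energy Removed by the Filter.}

When $k_i$ grows, $v_{i+1}=v_i-\kappa g_i\le v_i$. Its contribution to $d\sum_j\frac12v_j^2$ is therefore
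\[
\big((1-\lambda)v_{i+1}-\lambda v_i\big)dk_i\le-(2\lambda-1)v_i\,dk_i .
\]
It\^o's formula gives
\begin{equation}\label{energy}
\mathbb E\,\frac1N\sum_i\Big[(2\lambda-1)\int_0^Tv_i\,dk_i+s\,l_i^s(T)\Big]\le\frac{s^2}2+(s\sup|b|+\epsilon)T .
\end{equation}

\head{Step 2. Pushing Forced by the Noise.}

For $0<\eta\le1$, let $\varphi(h):=\eta\exp(-h/\eta)$ and $\Psi_i:=v_{i+1}^2\varphi(h_i)\in[0,s^2]$. On $[0,\infty)$ we have $0<\varphi\le1$, $-1\le\varphi'<0$ and $\varphi''>0$. On $[0,\eta]$ we have $\varphi''\ge1/(3\eta)$. The quadratic variation of $h_i$ is $4\epsilon t$.

A regulator can decrease $\Psi_i$ only by increasing $h_i$ or by decreasing $v_{i+1}$. The regulators that increase $h_i$ are $k_i$, $l_i^s$ and $l_{i+1}^0$. The last one acts only when the factor $v_{i+1}^2$ vanishes, and $v_{i+1}^2\le sv_i$ when $k_i$ acts. The regulators that decrease $v_{i+1}$ are $k_{i+1}$ and $l^s_{i+1}$. Thus, up to a martingale with bounded integrand,
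\[
d\Psi_i\ge\frac{2\epsilon}{3\eta}v_{i+1}^2\mathbf 1_{\{h_i\le\eta\}}\,dt-C\big(dt+v_i\,dk_i+v_{i+1}\,dk_{i+1}+dl_i^s+dl_{i+1}^s\big).
\]
Summing over $i$ and using \eqref{energy}, we get
\[
\mathbb E\int_0^T\frac1N\sum_iv_{i+1}^2\mathbf 1_{\{h_i\le\eta\}}\,dt\le\frac{C(1+T)\eta}{2\lambda-1}=2C(1+T)\frac{N\eta}{\chi_N}.
\]

Since $\sum_ih_i=\bar H$, at most $\bar H/\eta$ barriers exceed $\eta$. The corresponding vehicles contribute at most $Ts^2\bar H/(N\eta)$. We conclude by choosing $\eta=\sqrt{\chi_N}/N$, which is at most $1$.
\end{proof}

When the sharing is nearly even, the pressure and viscosity created by the filter remove congestion. We measure the distance from uniform flow at speed $v^*$ by
\[
\mathcal S(t):=\int_0^1\Big[(V-v^*)^2+\phi(G/\bar G)\Big]dm,\qquad \phi(r):=r-1-\log r .
\]
By Pinsker's inequality, $\|\rho(t,\cdot)-1/\LL\|_{L^1(\mathbb T)}^2\le2\mathcal S(t)$.

\begin{theorem}\label{diss}
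Assume (H), and suppose that for some $v^*\in(0,s)$ and $\alpha>0$,
\begin{equation}\label{regul}
\big(b(t,x,v,A)-b(t,x,v^*,A)\big)(v-v^*)\le-\alpha(v-v^*)^2\qquad\text{for all }t,x,v,A .
\end{equation}
There are $\chi_0,c,C>0$, independent of the initial data, such that every strong solution with $0\le\chi\le\chi_0$ satisfies
\[
\mathcal S(t)\le Ce^{-ct}\mathcal S(0)+C\int_0^te^{-c(t-r)}w(r)^2\,dr,\qquad w(t):=\sup_x|b(t,x,v^*,A(t))-\chi\bar P| .
\]
The constants depend on $b$ and $v^*$ only through $\alpha$, the Lipschitz constant of $b$, and a lower bound $\nu>0$ for $\min(v^*,s-v^*)$.
\end{theorem}

\begin{proof}
Let $y:=V-v^*$, $\hat G:=G/\bar G$ and $\hat H:=H/\bar H$. All integrals and norms are over $m\in[0,1]$. The functions $\hat G$ and $\hat H$ have mean one, and
\[
\hat G_t=\kappa(\hat H-\hat G),\qquad y_m=\bar H(\hat H-\hat G),\qquad y_t=B-P_m-\chi(P-\bar P)+f .
\]
Here $B:=b-\chi\bar P$ satisfies $yB\le-\alpha y^2+w|y|$ and $|B|\le C|y|+w$. Also $yf\le-\nu|f|$.

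Put $\psi(r):=r+1/r-2$ and $\mathcal D:=\int\psi(\hat H)$. Let $\hat Z$ be the periodic function $Z-\bar Hm$ minus its mean. By the Cauchy--Schwarz inequality,
\[
\|\hat Z\|_\infty\le\bar H\|\hat H-1\|_1\le\bar H\min(2,\sqrt{\mathcal D}).
\]
Since $|1/r-1|\le\psi(r)+\sqrt{\psi(r)}$ and $|y|\le s$, it follows that
\[
\int(|y|+|\hat Z|)\,|P-\bar P|\le C(\|y\|_2^2+\mathcal D).
\]
Write $\mathcal R:=w^2+\chi(\|y\|_2^2+\mathcal D)$. We derive three inequalities.

First, $\int Py_m=\epsilon\int(1-\hat G/\hat H)$ and $\frac d{dt}\int\phi(\hat G)=\kappa\int(1-\hat H/\hat G)$. Hence
\begin{equation}\label{L1}
\frac d{dt}\int\Big[\frac{y^2}2+\frac\epsilon\kappa\phi(\hat G)\Big]\le-\frac\alpha2\|y\|_2^2-\epsilon\int\psi(\hat G/\hat H)-\nu\|f\|_1+C\mathcal R .
\end{equation}
Second, $\int P\hat Z_m=\epsilon\int(1-1/\hat H)=-\epsilon\mathcal D$. Using $Z_t=y_t+\kappa V$ and the bound on $\hat Z$, we get
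\begin{equation}\label{L2}
\frac d{dt}\int\frac{\hat Z^2}2\le-\frac\epsilon2\mathcal D+C\|y\|_2^2+C\|f\|_1+C\mathcal R .
\end{equation}
Third, $(r-2)_+\le\psi(r)$, and so
\begin{equation}\label{L3}
\frac d{dt}\int(\hat G-2)_+\le\kappa\mathcal D-\kappa\int(\hat G-2)_+ .
\end{equation}

Add \eqref{L1}, $\delta_1$ times \eqref{L2}, and $\delta_2$ times \eqref{L3}. Choose $\delta_1$, then $\delta_2$, then $\chi_0$ small. The resulting functional $\mathcal V$ satisfies
\[
\dot{\mathcal V}\le-c\int\Big[y^2+\psi(\hat G/\hat H)+\psi(\hat H)+(\hat G-2)_+\Big]+Cw^2 .
\]
For $r\le3$ we have $\phi(r)\le\frac32\log^2r$, and for $r\ge3$ we have $\phi(r)\le3(r-2)$. As $\log^2r\le\psi(r)$, this gives
\[
\phi(\hat G)\le3\big[\psi(\hat G/\hat H)+\psi(\hat H)+(\hat G-2)_+\big].
\]
Therefore $\dot{\mathcal V}\le-c\,\mathcal S+Cw^2$.

Finally, $(r-2)_+\le2\phi(r)$, and $\|\hat Z\|_2\le\|y\|_2+\bar H\|\hat G-1\|_1\le C\sqrt{\mathcal S}$ by Pinsker's inequality. So $c\,\mathcal S\le\mathcal V\le C\mathcal S$, and Gr\"onwall's inequality gives the claim.
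\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{grid} apply to the ADP feedback of \cite{TB}. Theorem \ref{diss} does not, because that feedback vanishes at both $v=0$ and $v=s$, which is incompatible with \eqref{regul}.
\end{remark}

\section{An Example: Cruise Control}

\subsection{Model Parameters}
Take $b(v)=\alpha(v_d-v)$ with $\alpha>0$ and a set speed $v_d$. This control ignores the other vehicles. Uniform flow at density $\rho=1/\LL$ solves the fluid system with the speed
\begin{equation}\label{fd}
v^*=v_d-\frac{\chi\epsilon}{\alpha\kappa}\,\frac{\rho}{1-\ell\rho},
\end{equation}
provided that this number lies in $(0,s)$. Set $D:=\epsilon/\bar H^2$ and $p:=\alpha+4\pi^2D$, and define
\[
\chi_c:=\frac p{\sqrt{D(\kappa-p)}}\quad\text{if }\kappa>p,\qquad \chi_c:=\infty\quad\text{otherwise}.
\]

\subsection{Stop-and-go Waves}

\begin{proposition}\label{waves}
Suppose that $v^*\in(0,s)$. In the linearization of the fluid system at uniform flow, every non-constant Fourier mode decays if $\chi<\chi_c$, and the first mode has an exponentially growing solution if $\chi>\chi_c$.

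Suppose that $\chi_c<\infty$ and that $v^*\in(0,s)$ at $\chi=\chi_c$. Then a curve of strong solutions
\[
X=\LL m+\bar vt+Y(m+at),\qquad Y\text{ non-constant and $1$-periodic},\quad a>0,
\]
along which $\chi$ may vary, bifurcates from uniform flow at $\chi_c$.
\end{proposition}

\begin{proof}
A perturbation $\xi$ of $X$ satisfies, to first order,
\[
\xi_{tt}+\alpha\xi_t=D(\partial_m^2+\chi\partial_m)(\xi_t+\kappa\xi).
\]
For $\xi=\exp(\sigma t+\mathrm iqm)$ with $q\in2\pi\mathbb Z\setminus\{0\}$, this reads
\[
\mathcal T_q(\sigma):=\sigma^2+\alpha\sigma+D(q^2-\mathrm i\chi q)(\sigma+\kappa)=0 .
\]
Let $p_q:=\alpha+Dq^2$. By the Routh--Hurwitz criterion for complex quadratics, both roots have negative real part exactly when
\[
p_q^2>\chi^2D(\kappa-p_q).
\]
One root has positive real part when the opposite strict inequality holds. The condition is most restrictive for $|q|=2\pi$, which proves the first statement.

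For the travelling waves, $P=\epsilon/(\bar H+\kappa Y'+aY'')$. The mean of the momentum equation determines $\bar v=v_d-\frac\chi\alpha\int P$. What remains is
\[
\mathcal F(Y,a,\chi):=a^2Y''+\alpha aY'+P'+\chi\Big(P-\int_0^1P\Big)=0 .
\]
Near $Y=0$, $\mathcal F$ is a smooth map from periodic $C^3$ functions of mean zero to continuous ones of mean zero. For $a\ne0$, its derivative in $Y$ at $0$ is a third-order operator with constant coefficients. It is Fredholm of index zero, with symbol $\mathcal T_q(\mathrm iaq)$. For $q=2\pi$, $\omega:=aq$ and $\mu:=D\chi q$, we have
\[
\mathcal T_q(\mathrm i\omega)=(-\omega^2+\mu\omega+\kappa Dq^2)+\mathrm i\,(p\omega-\kappa\mu).
\]
This vanishes at $\chi=\chi_c$ and $\omega=\kappa\mu/p>0$. There the Jacobian of its real and imaginary parts in $(\omega,\mu)$ is $2\omega(\kappa-p)\ne0$. The higher modes are strictly stable, so the kernel and cokernel are spanned by $\cos2\pi m$ and $\sin2\pi m$.

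As in \cite{CR}, write $Y=r(\cos2\pi m+Y_1)$ with $Y_1$ orthogonal to the kernel. The map $\mathcal F/r$ extends smoothly to $r=0$, where its derivative in $(Y_1,a,\chi)$ is invertible. The implicit function theorem gives a solution for every small $r$. For such $r$ we have $0<V<s$ and $G,H>0$, so these are strong solutions with $f=0$.
\end{proof}

\subsection{Discussion of the Example}
To first order in $v_x$, the pressure in \eqref{euler} is
\[
\frac\epsilon\kappa\,\frac\rho{1-\ell\rho}-\frac{\epsilon\rho}{\kappa^2(1-\ell\rho)^2}\,v_x .
\]
The first term is the pressure of a gas of hard rods, and the second is a viscous stress. Together with the speed-density relation \eqref{fd}, these are the ingredients that are postulated in \cite{Payne,KK}. Here all three come from the noise and the filter.

For $v_d\in(0,s)$ and small $\chi$, Theorem \ref{diss} applies with $w=0$, and every regular initial profile relaxes exponentially to uniform flow. At $\chi_c$, under the conditions of Proposition \ref{waves}, waves appear that run backwards through the vehicles. By Theorem \ref{main}, a large finite population started near either kind of solution follows it on any fixed time interval. The proposition also gives a design rule: if $\kappa\le\alpha$, no non-constant mode of an interior uniform flow is unstable, whatever the value of $\chi$.

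\section{Conclusion}

We studied the safety correction proposed in \cite{TB}, in its reflecting form and on a single lane. It prevents collisions, but it does not preserve the mean-field dynamics. From regular data and with an asymmetry of order $1/N$, it replaces the kinetic equation by the fluid \eqref{euler}. With an asymmetry of larger order, it stops the traffic. In this scaling, a mean-field control that is meant to be filtered should thus be designed for the fluid, and the filter should divide its corrections almost evenly.

The following questions are not settled here:
\begin{enumerate}
\item Filters with finite gain or a finite sampling time. Our corrections are singular in time, so the results say nothing about ride comfort;
\item The optimal rate of convergence, since we do not expect the exponent $1/15$ to be sharp;
\item The mean-field game constrained by the fluid system, and the extension to several lanes.
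\end{enumerate}

\end{document}
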